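# Averaging Rules for Node Counting in Probabilistic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Node Counting explores a domain by moving to a least visited successor state. If actions have random outcomes, it has to average the visit counts of the possible successors, and Koenig and Szymanski showed that taking the expectation can keep it from ever reaching a goal. We ask which average it should take instead. Among all monotone, scale-invariant means, we characterize those with which it reaches a goal with probability one in every safely explorable domain. For the power mean of order $p$, the condition is $p\le 0$. The boundary case, the geometric mean, can take doubly exponential time. We then study symmetric domains, in which some random walk over the actions has symmetric transition probabilities. There, the expected time is polynomial in the number of states and the hitting time of that walk if $-1<p\le 1$, and it can be exponential if $p\le -1$. Thus, a power mean has both guarantees exactly when $-1<p\le 0$. All results hold for every way of breaking ties.

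---

Real-time search methods choose each action after inspecting only the neighborhood of the current state. Two of the simplest are Learning Real-Time A* (LRTA*) (Korf 1990), whose values estimate goal distances, and Node Counting (Thrun 1992), whose values count visits. Both extend to probabilistic domains if one replaces the value of the successor state with its expectation. LRTA* then still reaches a goal (Barto *et al.* 1995). Node Counting need not: (Koenig and Szymanski 1999) give a directed domain with five states in which it cycles forever, and they count this as an advantage of LRTA*.

Their example leaves open whether the fault lies with counting or with the expectation. In deterministic domains, only the order of the counts matters. One could minimize their logarithms or maximize their reciprocals and obtain the same method. These descriptions come apart once outcomes are random, and nothing singles out the expected count among them. We therefore ask: *which mean of the counts should Node Counting minimize?*

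We show that there are two sharp thresholds. The mean has to be sensitive enough to a rarely visited outcome, or else the agent can ignore the only exit forever. This rules out every power mean above the geometric mean. It also must not be too sensitive, or else the agent keeps taking long shots that usually set it back, even where a random walk finds the goal quickly. This rules out the harmonic mean and every power mean below it. The means in between avoid both problems. To the best of our knowledge, these are the first termination and performance guarantees for Node Counting in probabilistic domains, and the example of Koenig and Szymanski is the closest earlier result.

## Notation

A domain has a finite set $S$ of $n$ states, a start state, and a nonempty set $G$ of goal states. Each non-goal state $s$ has a finite, nonempty set $A(s)$ of actions. Executing $a\in A(s)$ leads to a random state $succ(s,a)$, which may be $s$ itself. The smallest positive transition probability is $q$.

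The agent is in state $s_j$ after $j$ steps and first reaches a goal after $T\le\infty$ steps. We write $u_t(s)$ for the number of steps $j<\min(T,t)$ with $s_j=s$, and set $x_t(s)=1+u_t(s)$. Thus, $x_t=1$ on goal states. Sums over steps always range over $j<\min(T,t)$. The history up to and including the choice of the action in step $j$, but not its outcome, is $\mathcal F_j$. Logarithms are natural.

## Node Counting with Means

A *mean* $M$ assigns a number to each finitely supported distribution on the positive reals, which we identify with a random variable $Y$. We require that

- $M(c)=c$ for constants $c$,
- $M(cY)=cM(Y)$ for $c>0$, and
- $M(Y)\le M(Y')$ if $Y'$ stochastically dominates $Y$.

In particular, $\min Y\le M(Y)\le\max Y$. For a positive vector $x$ on $S$, let $M(x;s,a)$ be the mean of $x(succ(s,a))$. Figure 1 shows the resulting method. In deterministic domains, it is ordinary Node Counting for every $M$.

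```
Start with x(s) = 1 for every state s, and let s be the start state.
1. If s is a goal state, stop.
2. Choose an action a in A(s) that minimizes M(x; s, a).
3. x(s) := x(s) + 1.
4. Execute a, let s be the resulting state, and go to 1.
```
*Figure 1: Node Counting with Mean M*

Our main examples are the following.

> **Power Means:** For real $p\neq0$, $M_p(Y)=(E[Y^p])^{1/p}$, and $M_0(Y)=\exp E[\log Y]$. The orders $p=1,0,-1$ give the arithmetic, geometric, and harmonic mean. The rule of Koenig and Szymanski is $p=1$.

Power means are the only scale-invariant means of the form $f^{-1}(E[f(Y)])$ with $f$ continuous and strictly monotone. Moreover, $M_p(Y)$ is nondecreasing in $p$, and it is concave in $Y$ for $p\le1$ (Hardy *et al.* 1952).

Similar functions of counts appear elsewhere. Exploration bonuses that decay like the inverse square root (Strehl and Littman 2008) or the inverse (Kolter and Ng 2009) of a count correspond to $p=-1/2$ and $p=-1$. Maximum-entropy exploration (Hazan *et al.* 2019) uses logarithms, as $p=0$ does. Those methods plan over the whole domain. Kolter and Ng also prove a threshold for the decay rate, but it concerns near-optimal learning. Power means have been used to back up values in tree search (Dam *et al.* 2019). Self-repellent walks (Doshi *et al.* 2023; Ding and Anantharam 2026) use counts to reweight the transition probabilities directly, whereas our agent can only choose among given actions.

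## Assumptions

All domains are *safely explorable*: from every state, some goal can be reached with positive probability. The agent knows the outcome distributions of the actions in its current state. Ties may be broken by any rule that depends on the past and on private randomness. Our upper and lower bounds hold for every such rule.

We call a mean *complete* if Node Counting with this mean reaches a goal with probability one in every safely explorable domain.

## Termination of Node Counting

In deterministic domains, a state cannot be visited much more often than any of its successors (Akash *et al.* 2017). We begin with a probabilistic version of this fact. Let $C=1+n/q$.

**Lemma 1** *For every mean $M$, time $t$, non-goal state $s$, and action $a\in A(s)$,*
$$E[x_t(s)]\le C\,E[M(x_t;s,a)].$$

**Proof:** Let $y=M(x_t;s,a)\ge1$. Call a step $j$ from $s$ a *hit* if it ends in a state whose $x_j$-value is smallest among the possible outcomes of the executed action $a_j$. Given $\mathcal F_j$, this happens with probability at least $q$. Hence the expected number of hits is at least $q\,E[u_t(s)]$.

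Every hit satisfies
$$x_j(s_{j+1})\le M(x_j;s,a_j)\le M(x_j;s,a)\le y.$$
Different steps from $s$ have different pairs $(s_{j+1},x_j(s_{j+1}))$, because the value of a state increases between two such steps that end in it. So there are at most $ny$ hits, and $E[x_t(s)]\le1+(n/q)E[y]\le C\,E[y]$. ■

For $0<\rho\le1$ and $0<\epsilon\le1$, let $\phi_\rho(\epsilon)$ be the mean of a variable that equals $\epsilon$ with probability $\rho$ and $1$ otherwise. We say that $M$ *absorbs zero* if $\phi_\rho(\epsilon)\to0$ as $\epsilon\to0$, for every $\rho$.

**Theorem 1** *A mean is complete if and only if it absorbs zero. If it does, then $E[T]<\infty$ in every safely explorable domain. If it does not, then $T=\infty$ with positive probability in an undirected star with one unreliable action. In particular, $M_p$ is complete if and only if $p\le0$.*

**Proof:** Suppose that $M$ absorbs zero. Let $X_t=1+\min(T,t)$, which bounds all values $x_t(s)$. Let $r$ be a possible outcome of action $a$ in state $s$. If $x_t(r)\le\epsilon X_t$, then $M(x_t;s,a)\le\phi_q(\epsilon)X_t$. Otherwise, $M(x_t;s,a)\le X_t<x_t(r)/\epsilon$. Lemma 1 therefore gives
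$$E[x_t(s)]\le C\,\phi_q(\epsilon)\,E[X_t]+\frac C\epsilon\,E[x_t(r)].\tag{1}$$

Assume that $E[X_t]\to\infty$, and let $\xi(s)=\limsup_t E[x_t(s)]/E[X_t]$. Then $\xi=0$ on goal states. If $\xi(r)=0$, then (1) gives $\xi(s)\le C\phi_q(\epsilon)$ for every $\epsilon$, so $\xi(s)=0$. Since the domain is safely explorable, $\xi$ vanishes everywhere. This contradicts $\sum_s x_t(s)\ge X_t$. Thus, $E[T]<\infty$.

Now suppose that $M$ does not absorb zero. Since $\phi_\rho$ is nondecreasing and $\phi_1(\epsilon)=\epsilon$, there are $\rho<1$ and $\kappa>0$ with $\phi_\rho(\epsilon)\ge\kappa$ for all $\epsilon$. Connect the start state $s$ to $L=\lceil2/\kappa\rceil$ leaves by deterministic moves in both directions. Add a *door* action in $s$ that leads to the goal with probability $\rho$ and otherwise leaves the agent in $s$.

If the agent is in $s$ and $x(s)=k$, then the door has mean $k\,\phi_\rho(1/k)\ge\kappa k$. Some leaf has value at most $1+k/L\le1+\kappa k/2$, which is strictly smaller once $k>2/\kappa$. So the door is tried at most $L$ times, and $T=\infty$ with probability at least $(1-\rho)^L$.

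Finally, for $M_p$, the function $\phi_\rho(\epsilon)$ tends to $(1-\rho)^{1/p}$ if $p>0$, and it is at most $\epsilon^\rho$ if $p\le0$. ■

The theorem also shows that the median is incomplete and that the minimum is complete.

## Performance of Node Counting in Arbitrary Domains

Node Counting can take exponential time even in deterministic domains (Koenig and Simmons 1996), and no choice of mean changes this. We show that negative orders keep the expected time at $2^{O(n\log(n/q))}$, whereas the geometric mean can cost a second exponential.

Let $D$ be the expected number of steps that an optimal policy needs to reach a goal from the worst state. Then $D\le nq^{-n}$, since from any state a goal can be reached within $n$ steps with probability at least $q^n$.

**Theorem 2** *Consider Node Counting with $M_p$.*

*(a) If $p<0$, then $E[T]\le n\,(Cq^{1/p})^{n-1}$.*

*(b) If $p\le0$, then $E[T]\le n\,C^{D}$.*

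*(c) If $p=0$, then for every $m\ge2$ there is a domain with $n=2m+1$, $q=1/2$, and $D=O(2^m)$ in which every run has $T\ge2^{2^{m-1}}-1$.*

**Proof:** Fix $t$ and let $\bar x=E[x_t]$. Lemma 1, the concavity of $M_p$, and Jensen's inequality give $\bar x(s)\le C\,M_p(\bar x;s,a)$ for every action $a\in A(s)$. It suffices to bound $\bar x$ independently of $t$, since $E[\min(T,t)]\le\sum_s\bar x(s)$.

(a) For every possible outcome $r$ of $a$, we have $M_p(\bar x;s,a)\le q^{1/p}\bar x(r)$. Apply this along a path of at most $n-1$ possible transitions to a goal, where $\bar x=1$.

(b) Since $M_p\le M_0$,
$$\log\bar x(s)\le\log C+\min_{a\in A(s)}\sum_r\Pr[succ(s,a)=r]\,\log\bar x(r).\tag{2}$$
Thus, along a run of an optimal policy from $s$, the quantity $\log\bar x(\text{current state})+(\text{steps so far})\log C$ is a submartingale with bounded increments. Optional stopping at the goal gives $\log\bar x(s)\le D\log C$.

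(c) The states are $v_0,\dots,v_m$ and $w_0,\dots,w_{m-1}$. The start is $v_0$ and the goal is $v_m$. Each $w_i$ has a single action, which leads to $v_0$. Each $v_i$ with $i<m$ has one action that leads to $w_i$, and a second action. The second action of $v_0$ leads to $v_1$. For $i\ge1$, the second action of $v_i$ leads to $v_{i+1}$ or $v_0$ with probability $1/2$ each. Always choosing the second action shows that $D=O(2^m)$.

We claim that, when the agent enters $v_i$ for the $k$th time ($i\ge1$),
$$x(v_0)\ge k\,2^{2^{i-1}}.$$
Let $i=1$. The agent chose $v_1$ when $x(v_1)=k$, so $x(w_0)\ge k$. It has thus left $v_0$ at least $2k-1$ times, and $x(v_0)\ge2k$.

Now suppose that the agent enters $v_{i+1}$ for the $k$th time from its $l$th visit to $v_i$, where $i\ge1$. Let $X=x(v_0)$. When it chose the action, $x(v_{i+1})=k$ and $x(w_i)\le l$, so $\sqrt{kX}\le l$. By induction, $l\le X\,2^{-2^{i-1}}$. Hence $X\ge k\,2^{2^i}$, which proves the claim. Taking $i=m$ and $k=1$ proves (c). ■

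## Performance of Node Counting in Symmetric Domains

We now turn to domains in which exploration ought to be easy.

> **Symmetric Domains:** A domain is *symmetric* if some stationary randomized policy reaches a goal with probability one from every state and has transition probabilities $P$ with $P(s,r)=P(r,s)$ for all non-goal states $s,r$. We write $H$ for the expected number of steps that this random walk needs from the worst state. The agent need not know the policy.

Slippery gridworlds are an example. Each of four actions moves the agent in the intended direction or, with a fixed probability, in a random perpendicular direction. A move into an obstacle or a wall leaves it in place. A uniformly random action then crosses each edge with probability $1/4$, so $H=O(n^2)$ for any arrangement of obstacles that keeps the gridworld connected.

Our upper bound tracks the Dirichlet energy of a transformation of the counts. The energy of the untransformed counts is familiar from the stationary measure of the true self-avoiding walk (Horváth *et al.* 2012). The transformation is a discrete form of the one in the Stroock–Varopoulos inequality (Varopoulos 1985).

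Fix $p\le1$. Let $f(k)=(k^p-1)/p$, or $f(k)=\log k$ if $p=0$. Minimizing $M_p$ is the same as minimizing the expectation of $f$. The differences $\delta_k=f(k+1)-f(k)$ are positive and nonincreasing. Define
$$F(k)=\sum_{i=1}^{k-1}\sqrt{\delta_i}.$$
Then, for all positive integers $k$ and $l$,
$$\sqrt{\delta_k}\,\bigl(F(k)-F(l)\bigr)\le f(k)-f(l).\tag{3}$$
Indeed, $\sqrt{\delta_k\delta_i}\le\delta_i$ for $i<k$, which covers $l<k$. Likewise, $\sqrt{\delta_k\delta_i}\ge\delta_i$ for $i\ge k$, which covers $l>k$.

Finally, let $Y_j=f(x_j(s_{j+1}))\ge0$, and consider the martingale $N_t=\sum_j\bigl(Y_j-E[Y_j\mid\mathcal F_j]\bigr)$.

**Lemma 2** *In a symmetric domain, Node Counting with $M_p$, $p\le1$, satisfies at all times*
$$\sum_sF(x_t(s))^2\le H\Bigl(3\sum_sf(x_t(s))+2N_t\Bigr).$$

**Proof:** Let $\tilde P$ be the restriction of $P$ to the non-goal states. Let $F_t$ be the vector of the values $F(x_t(s))$ on these states, and note that $F(x_t(s))=0$ on goal states. Define $\mathcal E_t=F_t^{\top}(I-\tilde P)F_t$.

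The matrix $I-\tilde P$ is symmetric and positive definite. Its inverse $\sum_i\tilde P^i$ is nonnegative, and its row sums are the expected hitting times of the goal set. The eigenvalues of the inverse are therefore at most $H$, and $\sum_sF(x_t(s))^2\le H\,\mathcal E_t$.

Consider step $j$. Let $s=s_j$ and $k=k_j=x_j(s)$. The step raises $F_j(s)$ by $\sqrt{\delta_k}$. By symmetry and (3),
$$\begin{aligned}
\mathcal E_{j+1}-\mathcal E_j&=2\sqrt{\delta_k}\sum_{r\in S}P(s,r)\bigl(F(k)-F(x_j(r))\bigr)+\bigl(1-P(s,s)\bigr)\delta_k\\
&\le2\Bigl(f(k)-\sum_{r\in S}P(s,r)f(x_j(r))\Bigr)+\delta_k\\
&\le2\bigl(f(k)-E[Y_j\mid\mathcal F_j]\bigr)+\delta_k.
\end{aligned}$$
The last line holds because $P(s,\cdot)$ is a mixture of the actions in $s$, and the agent chooses an action with the smallest expectation of $f$.

We now sum over the steps. First, $\sum_j\delta_{k_j}=\sum_sf(x_t(s))$. Second, $f(k_0)=0$ and $f(k_j)\le Y_{j-1}+\delta_{k_{j-1}}$, where the last term is needed only if step $j-1$ left the agent in place. Hence $\sum_jf(k_j)\le\sum_jY_j+\sum_sf(x_t(s))$. Since $\mathcal E_0=0$, we obtain $\mathcal E_t\le2N_t+3\sum_sf(x_t(s))$. ■

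**Theorem 3** *In every symmetric domain, Node Counting with $M_p$ satisfies*
$$E[T]\le\begin{cases}12\,nH/p&\text{for }0<p\le1,\\[2pt] O\bigl(nH\log(2H)\bigr)&\text{for }p=0,\\[2pt] O\bigl((nH+H^2)^{1/(1+p)}\bigr)&\text{for }-1<p<0,\end{cases}$$
*where the hidden constants depend only on $p$.*

**Proof:** Concavity gives $\delta_i\ge(i+1)^{p-1}$. For $u\ge1$, it follows that $F(1+u)^2\ge u^2(2u)^{p-1}\ge u^{1+p}/4$. Let $\Sigma_t=\sum_su_t(s)^{1+p}$. Lemma 2 yields
$$\Sigma_t\le4H\Bigl(3\sum_sf(x_t(s))+2N_t\Bigr).\tag{4}$$

First let $p\ge0$. Fix $t$, and let $U=u_t(s)$ for an independent, uniformly random state $s$. Then $E[\min(T,t)]=nE[U]$. Since $E[N_t]=0$, inequality (4) gives
$$E[U^{1+p}]\le12H\,E[f(1+U)].$$
If $p>0$, then $f(1+U)\le U^p/p$. Also, $E[U^{1+p}]\ge E[U]\,E[U^p]$, because $U$ and $U^p$ increase together. Thus, $E[U]\le12H/p$. If $p=0$, Jensen's inequality gives $E[U]\le12H\log(1+E[U])$, so $E[U]=O(H\log(2H))$. Both bounds are independent of $t$.

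Now let $-1<p<0$. Taking expectations would bound only a fractional moment of $T$, so we bound the tail of $N_t$ instead. Set
$$\lambda=\frac{|p|(1+p)}{32H},\qquad y_j=x_j(s_{j+1}),\qquad z_j=\lambda y_j^{\,p}\in(0,\tfrac12].$$
Then $\lambda|p|\,N_t=\sum_j\bigl(E[z_j\mid\mathcal F_j]-z_j\bigr)$. Since $e^{-z-z^2}\le1-z$ on $[0,\frac12]$, the process
$$\exp\sum_j\bigl(E[z_j\mid\mathcal F_j]-z_j-z_j^2\bigr)$$
is a nonnegative supermartingale that starts at one. By the maximal inequality, for every $\kappa>0$ it stays below $e^\kappa$ forever with probability at least $1-e^{-\kappa}$. On this event, using $z_j^2\le\lambda^2y_j^{\,p}$, we have for all $t$
$$|p|\,N_t\le\frac\kappa\lambda+\lambda\sum_jy_j^{\,p}.$$
Next, $y_j\ge x_{j+1}(s_{j+1})/2$, and the steps from a state $s$ are taken at the values $1,\dots,u_t(s)$. Therefore
$$\sum_jy_j^{\,p}\le2+2\sum_s\sum_{k=1}^{u_t(s)}k^p\le2+\frac{2\Sigma_t}{1+p}.$$
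We substitute these bounds and $f\le1/|p|$ into (4):
$$\Sigma_t\le\frac{4H}{|p|}\Bigl(3n+\frac{2\kappa}\lambda+4\lambda\Bigr)+\frac{\Sigma_t}2.$$
Hence $\Sigma_t\le c\,(nH+\kappa H^2)$ for all $t$, where $c$ depends only on $p$. Since $\min(T,t)=\sum_su_t(s)\le\Sigma_t^{1/(1+p)}$, we obtain
$$\Pr\bigl[T>\bigl(c\,(nH+\kappa H^2)\bigr)^{1/(1+p)}\bigr]\le e^{-\kappa}.$$
Integrating this tail completes the proof. ■

In slippery gridworlds, the expected time is thus $O(n^3)$ for the arithmetic mean and $O(n^3\log n)$ for the geometric mean. The moves that leave the agent in place matter here. Without them the domain need not be symmetric, and we make no claim about the grid graphs of (Koenig 2010).

The exponent in Theorem 3 blows up as $p$ approaches $-1$. The following example shows that this is unavoidable. Its states are $0,\dots,m$, with start $0$ and goal $m$. Let $1/\epsilon\ge4$ be an integer and $\eta=\epsilon^3$. Every state $i<m$ has two actions:

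- A *gamble* leads to $i+1$ with probability $\epsilon$, and otherwise to $\max(i-1,0)$.
- A *creep* leads to $i+1$ with probability $\eta$, and otherwise leaves the agent in $i$.

Let $\nu=1+(1-2\epsilon)/\eta$. The policy that gambles with probability $1/\nu$ crosses each edge in either direction with probability $(1-\epsilon)/\nu$. The domain is therefore symmetric, with $q=\epsilon^3$ and
$$H=\frac{\nu}{1-\epsilon}\cdot\frac{m(m+1)}2=\Theta(m^2\epsilon^{-3}).$$
If the creep is listed $\nu-1$ times, this policy simply picks an action uniformly at random.

**Lemma 3** *Let $p<0$, $\theta=(\epsilon-\eta)^{1/p}$, and $K=(1-2\epsilon)/\epsilon$. If*
$$\eta\,\theta\sum_{l=0}^{m-1}(\theta/K)^l\le\epsilon,\tag{5}$$
*then Node Counting with $M_p$ has $E[T]\ge K^m-1$ in this domain.*

**Proof:** By Theorem 1, $E[T]$ is finite. Let $b_i$ and $c_i$ be the expected numbers of gambles and creeps in state $i$, with $b_m=c_m=0$. Set $\beta_i=1+b_i$ and $\bar x_i=E[x_T(i)]=\beta_i+c_i$.

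The agent maximizes the expectation of $x^p$. This expectation is at least $\epsilon\,x(i+1)^p$ for the gamble and at most $\eta\,x(i+1)^p+x(i)^p$ for the creep. So the agent creeps only when $x(i)\le\theta\,x(i+1)$. Its steps from $i$ are taken at distinct values of $x(i)$, so it creeps there at most $\theta\,x_T(i+1)$ times. Thus,
$$c_i\le\theta\,\bar x_{i+1}.\tag{6}$$

The edge between $i$ and $i+1$ is crossed forward once more than backward. Taking expectations gives $\epsilon b_i+\eta c_i=1+(1-\epsilon)b_{i+1}$. Together with (6), this implies
$$\epsilon\beta_i\ge(1-\epsilon)\beta_{i+1}-\eta\,\theta\,\bar x_{i+1}.\tag{7}$$

We show that $\beta_i\ge K\beta_{i+1}$ by downward induction on $i<m$. Iterating (6) and then using the induction hypothesis gives
$$\bar x_{i+1}\le\sum_{l=0}^{m-i-1}\theta^l\beta_{i+1+l}\le\beta_{i+1}\sum_{l=0}^{m-1}(\theta/K)^l.$$
By (5) and (7), $\epsilon\beta_i\ge(1-2\epsilon)\beta_{i+1}$, as required. Since $\beta_m=1$, we conclude that $E[T]\ge b_0\ge K^m-1$. ■

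**Theorem 4** *Consider Node Counting with $M_p$.*

*(a) For every $n\ge2$, there is a symmetric domain with $n$ states, $1/q=O(n^3)$, and $H=O(n^5)$ in which $E[T]\ge n^{n-1}$ for all $p\le-1$.*

*(b) For every $p<-1$ and $n\ge2$, there is a symmetric domain with $n$ states, $q$ depending only on $p$, and $H=O(n^2)$ in which $E[T]\ge2^{n-1}-1$.*

*(c) For every $-1<p<0$ and every positive integer $m<|p|/(1+p)$, there are symmetric domains with $m+1$ states and arbitrarily large $H$ in which $E[T]=\Omega(H^{m/3})$.*

**Proof:** In each case we verify (5), with $n=m+1$.

(a) Let $\epsilon=1/(8m)$. Since $p\le-1$, we have $\theta\le1/(\epsilon-\eta)\le2/\epsilon$ and
$$\frac\theta K\le\frac1{(1-\epsilon^2)(1-2\epsilon)}\le\frac1{1-3\epsilon}.$$
Each term of the sum in (5) is thus at most $1/(1-3\epsilon m)=8/5$. The left side of (5) is at most $\epsilon^3\cdot(2/\epsilon)\cdot(8m/5)=2\epsilon/5$. Hence $E[T]\ge(8m-2)^m-1\ge(m+1)^m$.

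(b) Since $p<-1$, we have $\theta/K\to0$ as $\epsilon\to0$. Fix $\epsilon$ so that $\theta\le K/2$. The left side of (5) is then at most $\eta K\le\epsilon$ for every $m$, and $K\ge2$.

(c) Let $\alpha=(1+p)/|p|$, so that $\alpha m<1$. Fix $m$ and let $\epsilon\to0$. Then $\theta=\Theta(\epsilon^{-1-\alpha})$, and the left side of (5) is $O(\epsilon^{2-\alpha m})=o(\epsilon)$. Hence $E[T]=\Omega(\epsilon^{-m})$, while $H=\Theta(\epsilon^{-3})$. ■

By Theorems 3 and 4(c), the best possible degree of the polynomial is $\Theta(1/(1+p))$ as $p$ decreases to $-1$.

## Comparison of the Means

Table 1 collects the results for power means.

| Order | All safely explorable domains | Symmetric domains |
|---|---|---|
| $p\le-1$ | at most $2^{O(n\log(n/q))}$ | can be exponential with $H$ polynomial in $n$ |
| $-1<p<0$ | at most $2^{O(n\log(n/q))}$ | polynomial in $n$ and $H$ |
| $p=0$ | finite, can be doubly exponential | $O(nH\log(2H))$ |
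| $0<p\le1$ | can fail to terminate | $O(nH)$ |
| $p>1$ | can fail to terminate | not determined here |

*Table 1: Expected Number of Steps of Node Counting with $M_p$*

Inequality (2) explains why the expectation suits LRTA* but not Node Counting. It is the consistency condition for a heuristic in a domain whose actions cost $\log C$. The quantities that behave like goal distances are thus the logarithms of the counts, and averaging those is exactly what the geometric mean does.

The two common bonus shapes fall on opposite sides of the second threshold. An agent that maximizes the expectation of $1/\sqrt{1+u}$ over its successors is complete and is polynomial in symmetric domains. An agent that maximizes the expectation of $1/(1+u)$ is also complete, but it can be exponentially slower than a random walk there. This comparison concerns the one-step rule only, not the planning methods that use these bonuses.

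## Conclusion

Node Counting can be generalized to probabilistic domains, provided that it uses a suitable mean. A monotone, scale-invariant mean makes it reach a goal with probability one in all safely explorable domains exactly when the mean absorbs zero. A power mean does so, and also has expected time polynomial in $n$ and $H$ in symmetric domains, exactly when
$$-1<p\le0.$$
Within this range, the orders strictly between the harmonic and the geometric mean also avoid the doubly exponential worst case. We have not determined how the orders $p>1$ behave in symmetric domains. They are incomplete in general, so the characterization does not depend on the answer.

## References

Akash, A.; Fekete, S.; Lee, S.; López-Ortiz, A.; Maftuleac, D.; and McLurkin, J. 2017. Lower bounds for graph exploration using local policies. *Journal of Graph Algorithms and Applications* 21(3):371–387.

Barto, A.; Bradtke, S.; and Singh, S. 1995. Learning to act using real-time dynamic programming. *Artificial Intelligence* 72:81–138.

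Dam, T.; Klink, P.; D'Eramo, C.; Peters, J.; and Pajarinen, J. 2019. Generalized mean estimation in Monte-Carlo tree search. arXiv:1911.00384.

Ding, Q. and Anantharam, V. 2026. True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532.

Doshi, V.; Hu, J.; and Eun, D. 2023. Self-repellent random walks on general graphs: Achieving minimal sampling variance via nonlinear Markov chains. In *Proceedings of the International Conference on Machine Learning*.

Hardy, G.; Littlewood, J.; and Pólya, G. 1952. *Inequalities*. Second edition. Cambridge University Press.

Hazan, E.; Kakade, S.; Singh, K.; and Van Soest, A. 2019. Provably efficient maximum entropy exploration. In *Proceedings of the International Conference on Machine Learning*.

Horváth, I.; Tóth, B.; and Vető, B. 2012. Diffusive limits for "true" (or myopic) self-avoiding random walks and self-repellent Brownian polymers in $d\ge3$. *Probability Theory and Related Fields* 153:691–726.

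Koenig, S. 2010. Open problem: Analyzing ant robot coverage. In *Proceedings of the Conference on Learning Theory*.

Koenig, S. and Simmons, R.G. 1996. Easy and hard testbeds for real-time search algorithms. In *Proceedings of the National Conference on Artificial Intelligence*. 279–285.

Koenig, S. and Szymanski, B. 1999. Value-update rules for real-time search. In *Proceedings of the National Conference on Artificial Intelligence*.

Kolter, J.Z. and Ng, A. 2009. Near-Bayesian exploration in polynomial time. In *Proceedings of the International Conference on Machine Learning*.

Korf, R. 1990. Real-time heuristic search. *Artificial Intelligence* 42(2-3):189–211.

Strehl, A. and Littman, M. 2008. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences* 74(8):1309–1331.

Thrun, S. 1992. The role of exploration in learning control. In *Handbook of Intelligent Control: Neural, Fuzzy and Adaptive Approaches*. Van Nostrand Reinhold. 527–559.

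Varopoulos, N. 1985. Hardy–Littlewood theory for semigroups. *Journal of Functional Analysis* 63:240–260.
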